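# The capacity–sparsity tradeoff of convex learning in a Gaussian perceptron

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse networks are often trained by convex optimization, and it is natural to ask how much memory this costs. We answer the question for a perceptron with $N$ Gaussian inputs and random unbiased outputs, in the large $N$ limit. First, a perceptron loaded to capacity under any convex constraint on its connections stores at most two associations per connection, as with random pruning. Second, at every connection density $p$ we determine the exact maximal load over all rules that minimize a data-independent convex function of the connection strengths and the stabilities. An explicit rule attains this threshold. It stores about $1.42N$ associations with half of the connections, and $(1+o(1))\ln(1/p)/\ln\ln(1/p)$ associations per connection as $p\to0$. Third, pruning combined with a repair step beats every such rule at every density, and does so by an unbounded factor as $p\to0$.

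## INTRODUCTION

A fully connected perceptron with $N$ inputs stores $2N$ random associations [1,2]. If a fraction $S$ of the connections is cut before learning (quenched dilution), the capacity per input falls to $2(1-S)$. Choosing the connections during learning gives a better tradeoff. This case was studied with replica theory by Bouten et al. [3], and recently by Xu, Ohzeki, and Kabashima [4], who found their replica-symmetric solution to be unstable.

Baig and Stepanyants [5] compared five constraints that induce sparsity. Their replica curves fall into two groups. The threshold and sign constraints lie on the line of quenched dilution, and the robustness constraint lies below it. The $\ell_0$ and *gap* constraints lie far above it, with predicted capacities of 1.86 and 1.82 at $S=0.5$. The first group leads to linear programs, while the second is non-convex. This raises the question of how far a better choice of convex constraint, penalty, or loss could improve the first group.

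We solve this problem for Gaussian inputs. The line of quenched dilution is optimal among all convex constraints at capacity. General convex objectives can do better, and we find their optimal curve.

The closest rigorous work is that of Celentano and Montanari [6], who bounded from below the estimation error of least squares with a convex penalty. We borrow their idea that convexity acts through a monotone, nonexpansive response, and the idea of optimizing over such responses, which also appears in [7]. Here the quantity to be bounded is the number of connections needed to fit every association. The objective may couple strengths and stabilities, and we assume no symmetry, separability, smoothness, or growth condition. Our main tool is Gordon's inequality [8], applied to both a convex problem and its dual as in [9,10].

**Associative memory storage by convex learning rules**

The perceptron receives $m$ associations $X^\mu\to y^\mu$. The inputs $X_j^\mu$ are independent standard Gaussians, which replace the binary inputs of [5]. The outputs are independent fair bits, and the firing threshold is zero. For connection strengths $J\in\mathbb R^N$, the stabilities are

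$$z=AJ,\qquad A_{\mu j}=(2y^\mu-1)X^\mu_j/\sqrt N. \tag{1}$$

All associations are stored if $z>0$. Vector inequalities are componentwise. Throughout, $N\to\infty$ with $m/N\to\alpha\in(0,\infty)$ and fixed density $p=1-S\in(0,1)$. Limits $p\to0$ are taken afterwards. "With high probability" (w.h.p.) means with probability tending to 1.

A *convex rule* is a proper, lower semicontinuous, convex function $F_N:\mathbb R^N\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$, fixed before the associations are drawn. It learns by solving

$$\min_J F_N(J,AJ). \tag{2}$$

The rule *succeeds at density $p$* if the minimum is finite and attained, and every minimizer stores all associations with at most $pN$ non-zero strengths. We require this of every minimizer because otherwise the constraint $z\ge1$ alone would be credited with finding the sparsest solution.

This class includes support vector machines and logistic regression with any convex penalty. It also allows sign constraints, norm bounds, and robustness constraints, which may differ between connections and between associations.

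## Convex constraints at capacity do no better than quenched dilution

We first follow the protocol of [5], in which a constrained perceptron is loaded to capacity. Given a deterministic convex set $K_N\subset\mathbb R^N$ and a robustness parameter $\kappa_N\ge0$, the task is to find

$$J\in K_N\quad\text{with}\quad AJ>\kappa_N. \tag{3}$$

Let $m_c$ be the largest $m$ for which Eq. (3) is solvable with probability at least 1/2.

**Theorem 1.** *Suppose that $m_c/N\to\alpha_c>0$ and $m/N\to\alpha_c$. If $p<\alpha_c/2$, then w.h.p. Eq. (3) has no solution with at most $pN$ non-zero strengths.*

Thus $\alpha_c\le2(1-S)$ for every convex constraint. Quenched dilution attains equality [1].

## Exact tradeoff for convex rules in the large *N* limit

Let $x$ be a standard Gaussian variable with density $\varphi$ and upper tail $H$. Define $t$ by $2H(t)=p$. For $0<\theta\le1$, put

$$\eta_\theta(x)=\operatorname{sgn}(x)\min\{(|x|-t)_+,\ \theta|x|\},\qquad D_\theta=\mathbb E\,x\eta_\theta(x),\qquad B_\theta=\mathbb E\,\eta_\theta(x)^2. \tag{4}$$

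Let $M(c)=\mathbb E\max(x,c)^2$. The ratio $M/H$ increases from 1 to infinity on $[0,\infty)$, and $D_\theta>B_\theta$. We can therefore define $c_\theta>0$ and two loads by

$$\frac{M(c_\theta)}{H(c_\theta)}=\frac{D_\theta}{B_\theta},\qquad \alpha_\theta(p)=\frac{D_\theta}{H(c_\theta)},\qquad \alpha_{\rm cvx}(p)=\max_{0<\theta\le1}\alpha_\theta(p). \tag{5}$$

**Theorem 2.**

*(a) If $\alpha>\alpha_{\rm cvx}(p)$, every sequence of convex rules succeeds at density $p$ with probability tending to 0.*

*(b) If $\alpha<\alpha_\theta(p)$, there are constants $t',\kappa,w>0$ for which the following rule succeeds at density $p$ w.h.p.:*

$$\max\sum_\mu z_\mu\quad\text{subject to}\quad z=AJ\ge\kappa,\quad\sum_jR(J_j)\le Nw, \tag{6}$$

*where $R(y)=\int_0^{|y|}\max\{t',(\theta^{-1}-1)s\}\,ds$.*

*(c) For every $p$, $\;2p<\alpha_{\rm cvx}(p)<2\,\mathbb E[x^2;|x|>t]$. As $p\to0$,*

$$\alpha_{\rm cvx}(p)=(1+o(1))\,\frac{p\ln(1/p)}{\ln\ln(1/p)}. \tag{7}$$

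The upper bound in (c) is the replica-symmetric $\ell_0$ curve of [3,5]. The penalty $R$ is Owen's reverse Huber function [11]. The objective in Eq. (6) rewards alignment with the Hebbian vector, and was used for the negative spherical perceptron by Montanari, Zhong, and Zhou [12].

| Sparsity $S$ | Convex constraints at capacity | Best convex rule | Replica prediction for $\ell_0$ |
|---|---|---|---|
| 0.5 | 1.00 | 1.42 | 1.86 |
| 0.8 | 0.40 | 0.71 | 1.30 |
| 0.9 | 0.20 | 0.40 | 0.88 |

**Table 1:** Maximal load $m/N$. The entries are rounded numerical evaluations of the formulas and are not used in the proofs.

For $\theta=1$, Eq. (6) is a linear program with only robustness and $\ell_1$ constraints. It matches the best convex rule to the precision of Table 1. These constraints gave the least favorable tradeoff in [5], where they were loaded to capacity. Below their capacity, the Hebbian reward selects a much more economical solution.

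## Removing weak connections breaks the convex limit

The strengths produced by Eq. (6) have a positive limiting density next to zero. The central intuition of [5] is that such weak connections are cheap to remove. We use it to show that $\alpha_{\rm cvx}$ lies strictly below the true $\ell_0$ capacity.

**Theorem 3.**

*(a) For every $p\in(0,1)$ there is an $\alpha>\alpha_{\rm cvx}(p)$ at which the following procedure w.h.p. stores all associations with at most $pN$ connections: solve Eq. (6) on most of the inputs, delete the weakest connections, and solve a linear feasibility problem on the reserved inputs.*

*(b) For all sufficiently small $p$, two rounds of Hebbian pruning followed by a linear feasibility problem do the same at*

$$\alpha=\frac{p\ln(1/p)}{10\ln\ln\ln(1/p)}.$$

By Eq. (7), the ratio of the $\ell_0$ capacity to $\alpha_{\rm cvx}(p)$ diverges as $p\to0$. The staged construction in (b) follows the idea of Kim and Roche [13].

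## DISCUSSION

For Gaussian inputs, these results determine how far the convex tradeoffs of [5] can be improved. A new convex constraint, loaded to capacity, cannot pass the line $2(1-S)$. A convex objective can reach the curve of Eq. (5) and cannot pass it. A single pruning step between two convex problems already goes further.

We have not proved these statements for binary or biased inputs. The upper bound concerns minimizers of Eq. (2), in which the data enter only through the stabilities. It makes no claim about reweighted or early-stopped methods, lifted relaxations, or the online *gap* rule of [5]. We also do not determine the $\ell_0$ or *gap* capacity, and none of the proofs uses the replica method.

## APPENDIX

**Mathematical preliminaries**

For vectors of any length, we write $\langle u,u'\rangle=N^{-1}\sum_iu_iu_i'$ and $\|u\|^2=\langle u,u\rangle$. Unit vectors refer to this norm. The vectors $\xi\in\mathbb R^N$ and $g\in\mathbb R^m$ are independent standard Gaussians, so that $\|\xi\|^2\to1$ and $\|g\|^2\to\alpha$. Random $o(1)$ terms tend to zero in probability.

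The graph $\{(J,AJ)\}$ has orthogonal complement $\{(A^{\mathsf T}v,-v)\}$. For a convex cone $C$ with polar $C^\circ$, the statement $(r,-v)\in C^\circ$ means that $\langle r,u\rangle\le\langle v,z\rangle$ for all $(u,z)\in C$.

Gordon's inequality [8] concerns centered Gaussian arrays $X_{ij},Y_{ij}$ with equal variances. Suppose that $\mathbb EX_{ij}X_{ik}\le\mathbb EY_{ij}Y_{ik}$, and that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for $i\ne l$. Then, for any constants $\lambda_{ij}$, the variable $\min_i\max_j(X_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-\lambda_{ij})$. This extends to the index sets below by finite approximation.

**Lemma 1.** *Let $T_N$ be deterministic sets of pairs $(u,z)$ with $\|u\|=1$. If $T_N$ contains a pair with $z=Au$ with probability at least a fixed $\rho>0$, then w.h.p. it contains a pair with*

$$\|z+g\|\le\langle\xi,u\rangle+o(1). \tag{A1}$$

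*Likewise, if a deterministic set of pairs $(v,r)$ with $\|v\|=1$ contains a pair with $r=A^{\mathsf T}v$ with probability at least $\rho$, then w.h.p. it contains a pair with*

$$\|\xi-r\|\le\langle g,v\rangle+o(1). \tag{A2}$$

*Both statements also hold for a fixed subset of the columns of $A$.*

*Proof.* Take $i=(u,z)$, let $j=v$ range over unit vectors, and put

$$X=\langle v,Au\rangle+x/\sqrt N,\qquad Y=-\langle g,v\rangle-\langle\xi,u\rangle,\qquad\lambda=\langle v,z\rangle.$$

The covariance of $X$ minus that of $Y$ is $(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)/N$, so Gordon's inequality applies. Hence $\Psi=\inf_{T_N}(\|z+g\|-\langle\xi,u\rangle)$ is non-positive with probability at least $\rho/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi\le2/N$, so $\Psi<N^{-1/4}$ w.h.p. The argument does not depend on the dimensions of $A$. Applying it to $A^{\mathsf T}$ gives Eq. (A2). ∎

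**Two extremal problems in one variable**

Let $\mathcal M$ be the set of nondecreasing 1-Lipschitz functions on $\mathbb R$. Put $\Gamma_\theta(p)=2\theta D_\theta-B_\theta$, extended continuously to $p\in[0,1]$. Then

$$\Gamma_\theta(p)=2\int_t^\infty\left[\theta^2x^2-(t-(1-\theta)x)_+^2\right]\varphi(x)\,dx.$$

Differentiating and substituting $x=t+y/t$ gives

$$\Gamma_\theta'(p)=2\int_0^\infty\left(\theta-\frac{(1-\theta)y}{t^2}\right)_+e^{-y-y^2/(2t^2)}\,dy. \tag{A3}$$

This is positive and increases with $t$. Thus $\Gamma_\theta$ is increasing and concave in $p$.

**Lemma 2.** *Let $\eta,\zeta$ be random elements of $\mathcal M$, independent of $x$, with $\eta(x)$ and $\zeta(x)$ square integrable.*

*(a) If $\mathbb P(\eta(x)\ne0)\le p$, then $\mathbb E\,x\eta\le p$, and $\mathbb E[2\theta x\eta-\eta^2]\le\Gamma_\theta(p)$ for all $\theta\in(0,1]$.*

*(b) If $\zeta(x)\ge x$, then for all $c\ge0$, with $\nu_c=c(1-H(c))/\varphi(c)$,*

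$$\mathbb E[\zeta^2+2\nu_cx\zeta]\ge M(c)+2\nu_cH(c).$$

*Proof.* (a) Gaussian integration by parts gives $\mathbb E\,x\eta=\mathbb E\,\eta'$. This is at most $p$, because $\eta'\le1$ and $\eta'=0$ almost everywhere on $\{\eta=0\}$.

For the second bound, condition on $\eta$ and let $t_+=\inf\{x\ge0:\eta(x)>0\}\in[0,\infty]$. If $t_+>0$, then $\eta(x)\le(x-t_+)_+$ for $x\ge0$. Under this restriction, $2\theta x\eta-\eta^2$ is largest at $\eta=\min\{(x-t_+)_+,\theta x\}$. If $t_+=0$, this expression equals the unrestricted maximizer $\theta x$. In both cases, the positive half-line contributes at most $\frac12\Gamma_\theta(2H(t_+))$.

The same holds for the negative half-line with a threshold $t_-$. Since $H(t_+)+H(t_-)\le\mathbb P(\eta(x)\ne0\mid\eta)$, Jensen's inequality completes the proof.

(b) The function $\zeta_c=\max(x,c)$ attains equality. By convexity of the square, it suffices to show that $\mathbb E[(\zeta_c+\nu_cx)(\zeta-\zeta_c)]\ge0$. On $x>c$, both factors are non-negative. On $x\le c$, both are nondecreasing, and the first has conditional mean zero by the choice of $\nu_c$. Their product therefore has non-negative mean. ∎

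**Convex cones at the edge of feasibility**

The next lemma is the core of both upper bounds. When a cone and its polar both satisfy the conclusions of Lemma 1, the resulting vectors nearly form an orthogonal decomposition of a Gaussian vector. This produces monotone responses for any convex cone.

**Lemma 3.** *Let $C_N\subset\mathbb R^N\times\mathbb R^m$ be deterministic closed convex cones. Suppose that w.h.p. there are $(u,z)\in C_N$ and $(r,-v)\in C_N^\circ$ such that*

- *$u$ and $v$ are unit vectors, and Eqs. (A1, A2) hold;*
- *$z\ge0$, and $u$ is within $o(1)$ of a vector with at most $pN$ non-zero entries.*

*Then (i) $\langle g,z+g\rangle\le p+o(1)$, and (ii) $\alpha\le\alpha_{\rm cvx}(p)$.*

*Proof. Step 1: the inequalities are nearly tight.* Put $a=\langle\xi,u\rangle$ and $b=\langle g,v\rangle$. Both are at least $-o(1)$. Also, $a\le1+o(1)$ and $b\le\sqrt\alpha+o(1)$. We have the identity

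$$[a-\langle v,z+g\rangle]+[b-\langle u,\xi-r\rangle]+[\langle v,z\rangle-\langle r,u\rangle]=0.$$

The first two brackets are at least $-o(1)$ by Eqs. (A1, A2). The third is non-negative by polarity. All three are therefore $o(1)$. Expanding squares and using Eqs. (A1, A2) again gives

$$\|z+g-av\|=o(1),\qquad\|\xi-r-bu\|=o(1),\qquad\langle v,z\rangle-\langle r,u\rangle=o(1). \tag{A4}$$

*Step 2: comparison with a projection.* Fix a small $\varepsilon>0$. Implied constants in $O(\cdot)$ terms involving $\varepsilon$ depend only on $\alpha$. Choose positive integer multiples $a',b'$ of $\varepsilon$ within $2\varepsilon$ of $a,b$. They range over a finite set that does not depend on $N$.

For each pair $(a',b')$ in this set, give $\mathbb R^N\times\mathbb R^m$ the Hilbert norm

$$|(U,Z)|_*^2=b'\|U\|^2+\|Z\|^2/a'.$$

Let $\Pi=(U,Z)$ be the projection of $W=(\xi/b',-g)$ onto $C_N$ in this norm, and put $\eta=b'U$ and $\zeta=Z+g$.

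Projections onto convex sets are monotone and nonexpansive, and the norm is diagonal. Hence, with all other variables fixed, $\eta_j$ belongs to $\mathcal M$ as a function of $\xi_j$. Similarly, $Z_\mu$ belongs to $\mathcal M$ as a function of $-g_\mu$, so $\zeta_\mu$ belongs to $\mathcal M$ as a function of $g_\mu$.

For the chosen pair, put $P=(u,z)$ and $Q=(r/b',-a'v)$. Then $Q$ is polar to $C_N$ in the new inner product. By Eq. (A4), $(P,Q)_*=o(1)$ and $e=P+Q-W$ satisfies

$$|e|_*^2\le(2\varepsilon+o(1))^2(1/a'+1/b')=O(\varepsilon).$$

The projection inequality $(W-\Pi,P-\Pi)_*\le0$ gives

$$|P-\Pi|_*^2\le(e-Q,P-\Pi)_*\le|e|_*|P-\Pi|_*+o(1).$$

Consequently,

$$\|\eta-bu\|+\|\zeta-(z+g)\|=O(\sqrt\varepsilon). \tag{A5}$$

*Step 3: passage to expectations.* By Eqs. (A4, A5), up to errors $O(\sqrt\varepsilon)$,

$$\|\eta\|^2=b^2,\qquad\langle\xi,\eta\rangle=ab,\qquad\|\zeta\|^2=a^2,\qquad\langle g,\zeta\rangle=ab. \tag{A6}$$

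Moreover, $\|(g-\zeta)_+\|^2$ and $d(\eta)^2$ are $O(\varepsilon)$, where $d$ is the distance to the set of vectors with at most $pN$ non-zero entries.

For each fixed $(a',b')$, the map $(\xi,g)\mapsto(\eta,\zeta)$ fixes the origin and has a Lipschitz constant independent of $N$. By the Poincaré inequality, the quantities

$$\|\eta\|,\quad\|\xi-\eta\|,\quad d(\eta),\quad\|\zeta\|,\quad\|g-\zeta\|,\quad\|(g-\zeta)_+\|$$

have variances tending to zero. They also have bounded means. Their squares are thus within $o(1)$ of their expectations, simultaneously for the finitely many pairs $(a',b')$.

Fix a realization on which all of the above holds, and regard $a,b,a',b'$ as constants. Then Eq. (A6) and the two bounds following it hold with the left sides replaced by their expectations over a fresh $(\xi,g)$.

*Step 4: reduction to one variable.* Replace $\zeta_\mu$ by $\max(\zeta_\mu,g_\mu)$, and $\eta_j$ by $\operatorname{sgn}(\eta_j)(|\eta_j|-\varepsilon^{1/4})_+$. This preserves membership in $\mathcal M$ and changes the four expectations by $O(\varepsilon^{1/4})$. The expected fraction of non-zero $\eta_j$ is now at most $p+O(\varepsilon)/\sqrt\varepsilon$.

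Choose $j$ and $\mu$ uniformly at random. View $\eta_j$ and $\zeta_\mu$ as random functions of $\xi_j$ and $g_\mu$, respectively, and apply Lemma 2. Its first bound gives $ab\le p+O(\varepsilon^{1/4})$. Since $\langle g,z+g\rangle=ab+o(1)$ and $\varepsilon$ is arbitrary, (i) follows.

For (ii), let $\varepsilon\to0$ and pass to a limit point of $(a,b)$. With $D=ab$, Lemma 2 gives, for all $\theta$ and $c$,

$$D\le p,\qquad2\theta D-b^2\le2\theta D_\theta-B_\theta,\qquad a^2+2\nu_cD\ge\alpha\,[M(c)+2\nu_cH(c)]. \tag{A7}$$

Letting $c\to\infty$ shows that $D>0$. Since $D_\theta$ runs continuously from 0 to $D_1=p$, we can choose $\theta$ with $D_\theta=D$. The second inequality then gives $b^2\ge B_\theta$. Therefore

$$a^2=D^2/b^2\le D_\theta^2/B_\theta=\alpha_\theta M(c_\theta),\qquad D=\alpha_\theta H(c_\theta).$$

The third inequality at $c=c_\theta$ now yields $\alpha\le\alpha_\theta$. ∎

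**Proof of Theorem 1**

Suppose that, along a subsequence, a solution with at most $pN$ connections exists with probability at least $\rho>0$. By discarding associations, we may assume that $m\le m_c$. Put $m'=m_c+1$, and let $C$ be the closed convex cone generated by $K_N\times\{z\in\mathbb R^{m'}:z>\kappa_N\}$.

With probability at least 1/2, this convex set misses the graph for $m'$ associations. A separating hyperplane then gives a unit $v$ with $(A^{\mathsf T}v,-v)\in C^\circ$. Lemma 1 supplies Eq. (A2).

Next, apply Lemma 1 to the first $m$ associations. W.h.p. there is a non-zero $J\in K_N$ with at most $pN$ connections such that, with $u=J/\|J\|$ and $\bar\kappa=\kappa_N/\|J\|$,

$$\|(g+\bar\kappa)_+\|\le\langle\xi,u\rangle+o(1).$$

Here we have minimized the left side of Eq. (A1) over $z\ge\bar\kappa$. The inequality forces $\bar\kappa=O(1)$, so it remains true when the other $m'-m=o(N)$ coordinates are included.

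Thus $z=\max(\bar\kappa,-g)$ gives a pair $(u,z)\in C$ that satisfies the hypotheses of Lemma 3. By the law of large numbers, uniformly over bounded $\bar\kappa\ge0$,

$$\langle g,z+g\rangle=\alpha_c\,\mathbb E\,x(x+\bar\kappa)_++o(1)=\alpha_cH(-\bar\kappa)+o(1)\ge\alpha_c/2-o(1).$$

Lemma 3(i) gives $\alpha_c/2\le p$, a contradiction. ∎

**Proof of Theorem 2(a)**

Suppose that, along a subsequence, the rule succeeds with probability at least $4\rho>0$. Put

$$\tilde F(J,z)=F_N(J,z)+\delta(\|J\|^2+\|z\|^2).$$

On the event of success, $\tilde F(J,AJ)$ has a unique minimizer $\tilde J$. As $\delta\to0$, it converges to the minimizer of Eq. (2) with the least $\|J\|^2+\|AJ\|^2$. We can therefore fix a deterministic $\delta=\delta_N>0$ such that the following event $E$ has probability at least $2\rho$: the minimizer $\tilde J$ exists, $A\tilde J>0$, and $d(\tilde J/\|\tilde J\|)\le1/N$.

Let $V=\tilde F(\tilde J,A\tilde J)$, and let $s$ be a median of $V$ conditional on $E$. The function $\tilde F$ has a unique, deterministic minimizer on $\mathbb R^N\times\mathbb R^m$. A fixed non-zero point lies on the graph with probability zero, so $s>\min\tilde F$.

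Let $C$ be the closed convex cone generated by the non-empty convex set $\{\tilde F<s\}$. By convexity, $C$ contains $\{\tilde F\le s\}$. Each of the following events has probability at least $\rho$.

- On $E\cap\{V\le s\}$, the graph contains a pair $(u,z)\in C$ with $\|u\|=1$, $z\ge0$, and $d(u)\le1/N$.
- On $E\cap\{V\ge s\}$, the graph misses $\{\tilde F<s\}$. Separation gives a unit $v$ with $(A^{\mathsf T}v,-v)\in C^\circ$.

Lemma 1 turns both into statements that hold w.h.p. for the same $(\xi,g)$. These are the hypotheses of Lemma 3, so $\alpha\le\alpha_{\rm cvx}(p)$. ∎

**Solution of the optimal rule and proof of Theorem 2(b)**

Fix $p$ and $\theta$. Write $\eta,D,B$ for the quantities in Eq. (4), and put $b=\sqrt B$ and $a=D/b>b$. Define $R$ with $t'=t$, so that $x-\eta(x)\in\partial R(\eta(x))$.

**Lemma 4.** *Suppose that $c,\kappa>0$ and $\alpha$ satisfy*

$$\alpha\,\mathbb E\max(x+\kappa,c)^2=a^2,\qquad\alpha H(c-\kappa)=ab. \tag{A8}$$

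*Let $K=\{J:N^{-1}\sum_jR(bJ_j)\le\mathbb ER(\eta(x))\}$. Then w.h.p. the problem of maximizing $\langle1,AJ\rangle$ over $J\in K$ with $AJ\ge\kappa$ is feasible. Uniformly over its maximizers, the empirical law of $J$ converges weakly in probability to that of $\eta(x)/b$, and $J$ has at most $(p+o(1))N$ non-zero entries.*

*Proof.* Define the reference vectors

$$u^*=\eta(\xi)/b,\qquad r^*=\xi-bu^*,\qquad v^*=\max(g+\kappa,c)/a,\qquad z^*=av^*-g.$$

Up to $o(1)$, the law of large numbers and Eq. (A8) give

$$\|u^*\|=\|v^*\|=1,\quad\langle\xi,u^*\rangle=a,\quad\langle g,v^*\rangle=b,\quad\langle r^*,u^*\rangle=\langle v^*,z^*\rangle=a-b.$$

We have $z^*\ge\kappa$ and $v^*\ge c/a$, with $v^*_\mu=c/a$ whenever $z^*_\mu>\kappa$. The subgradient inequality for $R$ gives

$$\sup_{J\in K}\langle r^*,J\rangle\le a-b+o(1). \tag{A9}$$

Let $\sigma=\lim\langle1,z^*-\kappa\rangle>0$ and $Z_\beta=\{z\ge\kappa:\langle1,z-\kappa\rangle\ge\beta\sigma\}$. Our problem is to find the largest $\beta$ for which $AK$ meets $Z_\beta$.

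*Primal estimate.* Suppose that $J\in K$, $s=\|J\|>0$, $z\in Z_\beta$, and $(J,z)/s$ satisfies Eq. (A1). For any constant $\tau>0$,

$$s\|g_+\|\le\|z+sg\|\le\frac\tau N\sum_j|J_j|+s\|(|\xi|-\tau)_+\|+o(1)s.$$

The average of $|J_j|$ is bounded on $K$, so taking $\tau$ large shows that $s=O(1)$. Pairing $z+sg$ with $v^*$ and using Eq. (A1) gives the second inequality in

$$a-b+\frac{c\sigma}a(\beta-1)-o(1)\le\langle v^*,z\rangle\le\langle r^*,J\rangle-b\,(s-\langle u^*,J\rangle)+o(1). \tag{A10}$$

The first follows from $v^*\ge c/a$ and $\langle v^*,z^*-\kappa\rangle=c\sigma/a+o(1)$.

By Eq. (A9), $\beta\le1+o(1)$. If also $\beta\ge1-o(1)$, then $s-\langle u^*,J\rangle=o(1)$ and $\langle r^*,J\rangle=a-b+o(1)$. The first relation gives $\|J-su^*\|=o(1)$, and the second then gives $s=1+o(1)$. In this case $\|J-u^*\|=o(1)$.

*Dual estimate.* Suppose that $\beta\in[0,2]$, and that a unit $v$ and a vector $r$ satisfy Eq. (A2) and

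$$\sup_{J\in K}\langle r,J\rangle\le\inf_{z\in Z_\beta}\langle v,z\rangle. \tag{A11}$$

Then $v\ge0$ and $\|r\|=O(1)$. Test Eq. (A11) on $(1-o(1))u^*\in K$ and $\kappa+\beta(1+o(1))(z^*-\kappa)\in Z_\beta$. Rearranging gives

$$a\,[1-\langle v,v^*\rangle]+[\langle g,v\rangle-\langle\xi-r,u^*\rangle]\le(\beta-1)\langle v,z^*-\kappa\rangle+o(1). \tag{A12}$$

Both brackets are at least $-o(1)$. If $\beta\le1+o(1)$, both are $o(1)$. This gives $\|v-v^*\|=o(1)$, and then $\|r-r^*\|=o(1)$ by Eq. (A2). The right side of Eq. (A12) becomes $(\beta-1)c\sigma/a+o(1)$, which forces $\beta\ge1-o(1)$.

*Transfer to $A$.* Fix $\varepsilon\in(0,1)$. By Lemma 1 and the primal estimate, w.h.p. $AK$ misses $Z_{1+\varepsilon}$. If $AK$ missed $Z_{1-\varepsilon}$, separation would give Eq. (A11) with $r=A^{\mathsf T}v$. Lemma 1 and the dual estimate exclude this w.h.p. Hence the problem is feasible, and w.h.p. its optimal $\beta$ lies in $[1-\varepsilon_N,1+\varepsilon_N]$ for some deterministic $\varepsilon_N\to0$.

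At the optimal $\beta$, the set $AK$ misses the interior of $Z_\beta$. Separation gives a pair $(v,r=A^{\mathsf T}v)$ that satisfies Eq. (A11) for this $\beta$, and hence for $1+\varepsilon_N$. Every optimal $J$ maximizes $\langle r,\cdot\rangle$ on $K$.

Apply Lemma 1 to the pairs in $K\times Z_{1-\varepsilon_N}$ for which the empirical law of $J$ is at Lévy distance at least $\varepsilon$ from that of $\eta(x)/b$. By the primal estimate, w.h.p. none of them lies on the graph. In the same way, the dual estimate shows that the empirical law of $r$ converges to that of $x-\eta(x)$.

*Exact zeros.* By the Lagrange condition on $K$, there is an $\omega\ge0$ with $r_j\in\omega\,\partial R(bJ_j)$ for all $j$. By the limiting law of $J$, a fraction of the $bJ_j$ that is bounded away from zero is non-zero and lies in the linear range of $R$. For these entries, $|r_j|=\omega t$. The only atom of $|x-\eta(x)|$ is at $t$, so $\omega\to1$.

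Finally, $J_j\ne0$ implies $|r_j|\ge\omega t$. The fraction of such $j$ is at most $2H(t)+o(1)=p+o(1)$. ∎

To deduce Theorem 2(b), note that Eq. (A8) is equivalent to

$$\frac{\mathbb E\max(x+\kappa,c)^2}{H(c-\kappa)}=\frac DB,\qquad\alpha=\frac D{H(c-\kappa)}. \tag{A13}$$

The first ratio increases in $c\ge0$ from $1+O(\kappa)$ to infinity. On any compact range of densities in $(0,1)$, Eq. (A13) thus has a solution with $c>0$ for small $\kappa$. It is continuous in the density and in $\kappa$, and reduces to Eq. (5) at $\kappa=0$.

By Eq. (A14) below, $\alpha_\theta(p')\to0$ as $p'\to0$. Given $\alpha<\alpha_\theta(p)$, choose $p_1<p_2<p$ with $\alpha_\theta(p_1)<\alpha<\alpha_\theta(p_2)$. For small $\kappa>0$, some $p'\in(p_1,p_2)$ then solves Eq. (A13) at load $\alpha$. Apply Lemma 4 at density $p'$. Multiplying $J$ and $\kappa$ by $b$ gives Eq. (6). ∎

**High sparsity and proof of Theorem 2(c)**

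The Cauchy–Schwarz inequality and $D_\theta\le p$ give

$$\alpha_\theta=\frac{D_\theta^2}{B_\theta M(c_\theta)}\le\frac{\mathbb E[x^2;|x|>t]}{M(c_\theta)},\qquad\alpha_\theta\le\frac p{H(c_\theta)}. \tag{A14}$$

Since $D_\theta/B_\theta\ge1/\theta$, we have $c_\theta\to\infty$ and $\alpha_\theta\to0$ as $\theta\to0$. The maximum in Eq. (5) is therefore attained. The strict bounds follow from $M(c_\theta)>1/2$ and $\alpha_1=p/H(c_1)>2p$.

Now put $L=\ln(1/p)$. As $p\to0$, we have $t^2\sim2L$ and $\mathbb E[x^2;|x|>t]\sim2pL$.

- If $c_\theta^2\le(2-\varepsilon)\ln L$, the second bound in Eq. (A14) is at most $pL^{1-\varepsilon/2+o(1)}$.
- Otherwise, since $M(c)\ge c^2$, the first is at most $(2+o(1))pL/((2-\varepsilon)\ln L)$.

This proves the upper bound in Eq. (7).

For the lower bound, take $\theta=1/(L\ln L)$. Then $\eta_\theta(x)=\theta x$ for $|x|\ge t/(1-\theta)=t+o(1/t)$. Hence $D_\theta\sim2\theta pL$ and $B_\theta\sim2\theta^2pL$. Eq. (5) gives $M(c_\theta)\sim c_\theta^2\sim2\ln L$, and so $\alpha_\theta\sim pL/\ln L$. ∎

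**Pruning, repair, and proof of Theorem 3**

**Lemma 5.** *Let $A'$ consist of $\lfloor\gamma N\rfloor$ columns of $A$, and let $z$ be independent of $A'$. Suppose that w.h.p. $\mathbb E_g\|(g-\Lambda z)_+\|^2\le\gamma/2$ for some constant $\Lambda>0$. Then w.h.p. $z+A'J'>0$ has a solution $J'$.*

*Proof.* Condition on $z$. If there is no solution, separation gives a unit $v\ge0$ with $A'^{\mathsf T}v=0$ and $\langle v,z\rangle\le0$. If this had probability bounded away from zero along a subsequence, Eq. (A2) with $r=0$ would give a unit $v\ge0$ with

$$\sqrt\gamma-o(1)\le\langle g,v\rangle\le\langle g-\Lambda z,v\rangle\le\|(g-\Lambda z)_+\|\le\sqrt{\gamma/2}+o(1).$$

This is impossible. ∎

*Proof of Theorem 3(a).* Let $D,B,c$ correspond to a maximizer in Eq. (5). Below, $C$ denotes positive constants that depend only on $p$. Take a small $\delta>0$, and put $p'=p+\delta$ and $\kappa=\gamma=\delta^{5/4}$.

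*Learning.* Choose $\theta$ with $D_\theta(p')=D$, and put $B'=B_\theta(p')$. Then $\theta\ge D$ and $B'\ge D^2$. Lemma 2(a) and Eq. (A3) give

$$2\theta D-B\le\Gamma_\theta(p)\le\Gamma_\theta(p')-\delta/C=2\theta D-B'-\delta/C.$$

Thus $D/B'\ge D/B+\delta/C$. The first ratio in Eq. (A13) is smooth in $(c,\kappa)$ and increasing in $c$. Since $\kappa\ll\delta$, its solution at $(p',\theta,\kappa)$ satisfies $c'\ge c+\delta/C$. The corresponding load is $\alpha'\ge\alpha_{\rm cvx}(p)+\delta/C$.

Apply Lemma 4 on $N'=N-\lfloor\gamma N\rfloor$ inputs, with Eq. (1) normalized by $N'$, and let $J$ be a maximizer. The overall load is $\alpha=(1-\gamma)\alpha'>\alpha_{\rm cvx}(p)$.

*Pruning.* Keep the $\lfloor(p-\delta)N'\rfloor$ entries of $J$ of largest magnitude, and let $e$ be the deleted part. By Lemma 4, w.h.p. $e$ has at most $3\delta N$ non-zero entries. Each has magnitude at most $C\delta$, because $|\eta_\theta(x)|\le(|x|-t')_+$ with $2H(t')=p'$. Hence $\|e\|^2\le C\delta^3$.

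An $n\times n'$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt{n'}+\tau$ with probability at most $e^{-\tau^2/2}$ [14]. By a union bound, w.h.p. all submatrices of $A$ with at most $3\delta N$ rows and columns have squared operator norm at most $C\delta\ln(1/\delta)$.

The restriction of $Ae$ to any $\lceil\delta N\rceil$ rows thus has squared norm at most $C\delta^4\ln(1/\delta)<\delta\kappa^2/4$. It follows that fewer than $\delta N$ rows have $|(Ae)_\mu|>\kappa/2$, and that

$$\|(|Ae|-\kappa/2)_+\|^2\le C\delta^4\ln(1/\delta).$$

*Repair.* The pruned stabilities satisfy $z\ge\kappa/2-(|Ae|-\kappa/2)_+$. With $\Lambda=\ln(1/\delta)/\kappa$,

$$\mathbb E_g\|(g-\Lambda z)_+\|^2\le C\,\mathbb E\left(x-\tfrac12\ln(1/\delta)\right)_+^2+C\delta^{3/2}\ln^3(1/\delta)<\gamma/2$$

for small $\delta$. Lemma 5 applies to the reserved inputs. The total number of connections is at most $(p-\delta+\gamma)N\le pN$. ∎

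*Proof of Theorem 3(b).* Split the inputs into three equal blocks. A *Hebbian round* for a set $I$ of associations uses a fresh block. It keeps the $n=\lfloor pN/3\rfloor$ columns with the largest $\sum_{\mu\in I}A_{\mu j}$ and gives each the strength $\sqrt{N/n}$.

The selection does not depend on the components of the columns orthogonal to the indicator vector $1_I$. If $|I|/m\to q>0$, the round therefore produces the stabilities

$$g'+(\ell+o(1))\,q^{-1/2}\,1_I,\qquad\ell^2=\frac p{3\alpha}\left(\mathbb E[x\mid x>H^{-1}(p)]\right)^2.$$

Here $g'$ is a standard Gaussian vector independent of earlier rounds, and the $o(1)$ term is a scalar. At the stated load, $\ell^2\sim\frac{20}3\ln\ln L$ as $p\to0$.

Run the first round on all associations, obtaining $z^{(1)}$. Run the second on $I=\{\mu:z^{(1)}_\mu<1\}$, obtaining $z^{(2)}$. The limiting fraction of associations in $I$ is $q=H(\ell-1)=(\ln L)^{-10/3+o(1)}$. Put $\Lambda=q^{-1/4}$ and $z=z^{(1)}+z^{(2)}/\Lambda$.

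Let $x,x_1,x_2$ be independent standard Gaussians. Treating the associations outside and inside $I$ separately, the limit of $\mathbb E_g\|(g-\Lambda z)_+\|^2$ is at most

$$\alpha\,\mathbb E(x-x_2-\Lambda)_+^2+\alpha\,\mathbb E(x-x_2-\Lambda x_1-\ell\Lambda^2)_+^2\le\alpha e^{-\Lambda^2/5}$$

for small $p$. Since $\Lambda^2=(\ln L)^{5/3+o(1)}$ and $\alpha\le pL$, this is less than $p/6$. Lemma 5 with $\gamma=p/3$, applied within the third block, completes the construction. ∎
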